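# Largest Convex Hulls on $k$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in $\mathbb R^d$, we want to select $k$ of them whose convex hull has the largest volume. For $k=d+1$ this is the largest simplex problem, whose best approximation factor is $e^{\Theta(d)}$. For general $k$, known tools give a factor of $(C\ln(ek/d))^{d/2}$, which deteriorates as $k$ grows. We show that the problem in fact becomes easier. A randomized polynomial-time local search achieves the factor $\exp\big(Cd/\ln^{1/20}(ek/d)\big)$. This is single-exponential for every $k$, and it is at most $(1+\varepsilon)^d$ once $k\ge C_\varepsilon d$. Conversely, a factor of $e^{o(d)}$ is NP-hard when $k/d$ stays bounded, however large the bound. The analysis carries the pseudo-concavity method for sum-max bandits over to volume, which is neither submodular nor pseudo-concave. It also uses a new geometric fact: if $k/d\to\infty$, then any $k$ points contain $o(k)$ points that span a $(1-o(1))^d$ fraction of their volume.

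## 1 INTRODUCTION

The value of a selection of items often lies in the mixtures it makes available. Consider a producer who can stock only $k$ out of $n$ ingredients, each described by $d$ numerical attributes. The blends that can be made form the convex hull of the stocked ingredients, and the producer would like this hull to have the largest possible volume.

In the plane the problem can be solved exactly (Boyce et al., 1985), while in $\mathbb R^3$ it is NP-hard (Rote et al., 2016). When $d$ is part of the input, research has concentrated on $k=d+1$. There the approximation factor went from $d^{O(d)}$ (Khachiyan, 1995) to $O(\log d)^{d/2}$ (Di Summa et al., 2015) and then to $e^{d/2+o(d)}$ (Nikolov, 2015). A factor of $c^d$ is NP-hard for some $c>1$ (Di Summa et al., 2015).

For general $k$, the best guarantee we know is obtained by returning Nikolov's simplex. Classical volume bounds for polytopes with few vertices (Bárány and Füredi, 1988; Carl and Pajor, 1988) show that this loses at most $(C\ln(ek/d))^{d/2}$. Two questions remain, and to our knowledge both were open. Is a factor of $C^d$ achievable for every $k$? Does a large budget permit a factor of $(1+\varepsilon)^d$, as it does for determinant maximization (Madan et al., 2019)?

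We answer both questions affirmatively with one algorithm, whose factor is
$$\exp\Big(\frac{Cd}{\ln^{1/20}(ek/d)}\Big).$$
Thus the natural length scale $\mathrm{vol}^{1/d}$ is approximated within a constant for all $k$, and within $1+o(1)$ as $k/d\to\infty$, uniformly in the dimension. We also prove that $1+o(1)$ is NP-hard when $k/d$ is bounded. The constant $C$ is large, and we make no claim that the exponent $1/20$ is sharp.

Our starting point is the analysis of sum-max bandits by Pasteris et al. (2024). They study the expected value $\Phi(q)$ of a set function $r$ on $M$ independent draws from a distribution $q$. The Hessian of $\Phi$ is proportional to an average of the matrices $\big(r(A\cup\{i,j\})\big)_{i,j}$. A spectral condition on these matrices, called pseudo-concavity, therefore makes $\Phi$ concave. Taking $q$ uniform on a comparator set then yields an approximation ratio.

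The mean width of a hull is an average of maxima of linear functions, so it fits their framework. Volume does not. However, its matrices have only one positive eigenvalue, and this is enough to make $\Phi^{1/M}$ concave. It follows that if no single new point enlarges a hull by more than a factor $\rho$, then $M$ independent points enlarge it by at most $\rho^M$ in expectation. At a local optimum, $\rho$ is about $1+d/k$. Drawing $M=k$ points from an optimal solution gives the factor $C^d$.

To reach $(1+\varepsilon)^d$ we need $M\ll k$, and yet the draws must collect almost all of the comparator. We achieve this by proving that every solution can be thinned to $o(k)$ points at a cost of only $e^{o(d)}$ in volume.

## 2 HULL FUNCTIONS

Throughout, $d\ge2$, and $C$ denotes a positive absolute constant that may change from line to line. For a finite set $S\subset\mathbb R^d$ we write $v(S):=\mathrm{vol}(\mathrm{conv}\,S)$.

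Let $X$ be a finite set and $r:2^X\to\mathbb R$. For $A\subseteq X$, define the matrix $U^{r,A}$ by $U^{r,A}_{x,y}:=r(A\cup\{x,y\})$. Pasteris et al. (2024) call $r$ *pseudo-concave* if each $U^{r,A}$ is negative semidefinite on the hyperplane $\mathbf 1^\perp$. We let the hyperplane depend on $A$.

**Definition 2.1.** A function $r:2^X\to(0,\infty)$ is *weakly pseudo-concave* if every $U^{r,A}$ has at most one positive eigenvalue.

**Definition 2.2.** Let $S\subseteq X\subset\mathbb R^d$ with $v(S)>0$. The *hull function* based at $S$ is $r(A):=v(S\cup A)$.

For example, let $S$ be a tiny triangle in the plane with a vertex at $0$. Adding $e_1$ or $e_2$ alone gains almost nothing, while adding both gains about $1/2$. So $r$ is not submodular. The coefficients $(1,1,-2)$ on $(e_1,e_2,0)$ show that it is not pseudo-concave either.

**Theorem 2.3.** *Every hull function is weakly pseudo-concave.*

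*Proof.* Let $V$ denote mixed volume. We use Corollary 3.7 of Bihan and Soprunov (2019). It says that for polytopes $P_1,\dots,P_d$ inside a $d$-dimensional polytope $Q$, we have $V(P_1,\dots,P_d)=\mathrm{vol}(Q)$ if and only if every proper face of $Q$, of dimension $t$ say, meets at least $t+1$ of the $P_i$.

Fix $A$, and put $K:=\mathrm{conv}(S\cup A)$ and $K_x:=\mathrm{conv}(K\cup\{x\})$. Apply the criterion to $K_x,K_y,K,\dots,K$ inside $Q:=\mathrm{conv}(K\cup\{x,y\})$. A face that meets $K$ meets all $d$ polytopes. Any other face is $\{x\}$, $\{y\}$ or the segment $[x,y]$, and these meet at least one, one and two of the polytopes respectively. Hence
$$U_{x,y}:=U^{r,A}_{x,y}=V(K_x,K_y,K,\dots,K).$$

The Alexandrov–Fenchel inequality (Schneider, 2014, Section 7.3), applied to $\sum_xa_xK_x$ and $\sum_xK_x$, gives
$$(a^\top U\mathbf 1)^2\ge(a^\top Ua)(\mathbf 1^\top U\mathbf 1)\qquad\text{for all }a\ge0.$$
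Adding a multiple of $\mathbf 1$ to $a$ does not change the difference of the two sides, so the inequality holds for all real $a$. Since $\mathbf 1^\top U\mathbf 1>0$, the matrix $U$ is negative semidefinite on the hyperplane $(U\mathbf 1)^\perp$. ∎

## 3 ADDITIONAL RELATED WORK

The nearest algorithmic results are those of Nikolov (2015), which we use for initialization, and Madan et al. (2019). The latter analyse local search for the objective $\det\sum_{x\in S}xx^\top$ and obtain an approximation scheme for its $d$-th root when $k\gg d$. That objective sees only second moments, which do not determine the volume of a hull to within $C^d$.

Concavity under independent draws appeared before the sum-max paper in the work of Dughmi (2011) on matroid rank sums. The passage from a one-positive-eigenvalue condition to log-concavity is the local-to-global principle of Oppenheim (2018), Anari et al. (2019) and Brändén and Huh (2020). Lemma 6.1 is an instance of it, and our proof follows the Bochner method of Shenfeld and van Handel (2019). The mixed-volume identity in Theorem 2.3 is a variant of Example 3.10 of Bihan and Soprunov (2019).

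Reisner et al. (2001) bound the volume lost by deleting vertices of a polytope, in the regime where their number is exponential in $d$. Our thinning theorem applies as soon as $k/d$ is a large constant. Sparse approximation has also been studied for Hausdorff distance (Blum et al., 2016) and for suprema of Gaussian processes (De et al., 2024). Neither measure controls relative volume. Our proof combines Pisier's regular ellipsoids, Caffarelli's contraction theorem, Nelson's hypercontractivity and Maurey's sampling argument. Lemma 5.4 is a Rogers–Shephard type estimate; see Artstein-Avidan et al. (2015) for closely related bounds.

## 4 MAIN RESULT

The input is a set $X\subset\mathbb Q^d$ of $n$ points with $v(X)>0$, and an integer $k$ with $d+1\le k\le n$. Let
$$\mathrm{OPT}:=\max\{v(S):S\subseteq X,\ |S|\le k\}.$$

We use two subroutines. Nikolov (2015) finds in polynomial time $d+1$ input points whose simplex is within a factor $e^{d/2+o(d)}$ of the largest. Dyer et al. (1991), with linear programming as the membership oracle, compute an estimate $\hat v(S)\in[e^{-\delta}v(S),e^{\delta}v(S)]$ with probability at least $1-p$. Their running time is polynomial in the input size, $1/\delta$ and $\ln(1/p)$. Sets with $v(S)=0$ are recognized exactly by a rank computation.

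> **Algorithm 1 (HullSwap)**
>
> Set $\delta:=1/(5k^2)$. Let $S$ be the vertex set of Nikolov's simplex, padded arbitrarily to $k$ points of $X$.
>
> 1. Compute $\hat v(S)$, and compute $\hat v(S')$ for every $S'$ obtained by exchanging one point of $S$ for one point of $X\setminus S$.
> 2. If some $S'$ has $\hat v(S')>e^{3\delta}\hat v(S)$, set $S:=S'$ and go to step 1.
> 3. Otherwise return $S$.

**Theorem 4.1.** *With probability at least $0.99$, HullSwap stops in polynomial time and returns a set $S$ of $k$ points with*
$$v(S)\ \ge\ \exp\Big(-\frac{Cd}{\ln^{1/20}(ek/d)}\Big)\,\mathrm{OPT}.$$
*On the same event, $\mathrm{OPT}/v(S)=O(11^d)$ for every $k$.*

*Proof.* Section 6 gives the ingredients, and Appendix A.5 combines them. ∎

In particular, for every $\varepsilon>0$ there is a $C_\varepsilon$ such that the factor is at most $(1+\varepsilon)^d$ whenever $k\ge C_\varepsilon d$. The next theorem shows that $C_\varepsilon$ must tend to infinity as $\varepsilon\to0$, for any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

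**Theorem 4.2.** *For every integer $q\ge1$ there is a $c_q>0$ such that it is NP-hard to find a feasible $S$ with $v(S)\ge e^{-c_qd}\,\mathrm{OPT}$, even on instances with $qd\le k\le(q+1)d$.*

The reduction is given in Appendix C.

## 5 THINNING A POLYTOPE

This section supplies the small comparator that the analysis needs.

**Theorem 5.1.** *There is an absolute constant $L_0$ with the following property. Let $X\subset\mathbb R^d$ have $k$ points, where $L:=\ln(k/d)\ge L_0$. Then some $T\subseteq X$ satisfies*
$$|T|\le k/L\qquad\text{and}\qquad v(T)\ge\exp\big(-CdL^{-1/20}\big)\,v(X).$$

We may assume that $v(X)>0$ and, after a translation, that $0\in X$. Here and in Appendix B we take $L$ sufficiently large and write
$$P:=\mathrm{conv}\,X,\qquad R:=P-P\supseteq P,\qquad\varepsilon:=L^{-1/9}.$$

The main step finds few points whose hull has nearly full volume after a slight enlargement. The idea is to average the barycentric coordinates of nearby points of $P$. Hypercontractivity shows that this spreads the weight of rarely used vertices thinly, so that those vertices can be subsampled.

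**Lemma 5.2.** *There is a set $T_0\subseteq X$ with $|T_0|\le1+ke^{-L/2}+k/(2L)$ and*
$$\mathrm{vol}(\mathrm{conv}\,T_0+3\varepsilon R)\ge e^{-C\varepsilon d\ln(1/\varepsilon)}\,\mathrm{vol}(P).$$

A much smaller enlargement can be absorbed by $2d$ further points.

**Lemma 5.3.** *There is a set $T_1\subseteq X$ with $|T_1|\le2d$ such that $L^{-4}R$ is covered by at most $e^{12d/L}$ translates of $\varepsilon\,\mathrm{conv}\,T_1$.*

To pass between the two scales we need an upper bound on enlargements of $P$.

**Lemma 5.4.** *For all $s>0$ we have $\mathrm{vol}(P-sP)\le(1+\sqrt s)^{2d}\,\mathrm{vol}(P)$.*

The three lemmas are proved in Appendix B.

*Proof of Theorem 5.1.* Let $T:=T_0\cup T_1$ and $K:=\mathrm{conv}\,T$. Since $d=ke^{-L}$, we have $|T|\le k/L$. Define
$$\varphi(u):=\ln\frac{\mathrm{vol}(K+e^uR)}{\mathrm{vol}(P)}.$$
The volume of $K+sR$ is a polynomial in $s$ with nonnegative coefficients, so $\varphi$ is convex.

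Put $u_0:=\ln(3\varepsilon)$. Lemma 5.2 gives $\varphi(u_0)\ge-C\sqrt\varepsilon\,d$. Since $K+sR\subseteq(1+s)(P-sP)$, Lemma 5.4 gives $\varphi(u_0+1)\le C\sqrt\varepsilon\,d$. Now put $u_1:=-4\ln L$, so that $0<u_0-u_1\le4\ln L$. By convexity,
$$\varphi(u_1)\ge\varphi(u_0)-(u_0-u_1)\big(\varphi(u_0+1)-\varphi(u_0)\big)\ge-C\sqrt\varepsilon\,d\ln L.$$
On the other hand, Lemma 5.3 and $\mathrm{conv}\,T_1\subseteq K$ give
$$\mathrm{vol}(K+L^{-4}R)\le e^{12d/L}(1+\varepsilon)^d\,\mathrm{vol}(K).$$
The theorem follows because $\sqrt\varepsilon\ln L=L^{-1/18}\ln L\le CL^{-1/20}$. ∎

## 6 ANALYSIS

For $r:2^X\to\mathbb R$, an integer $M\ge1$ and $q\in\mathbb R^X$, define
$$\Phi(q):=\sum_{x_1,\dots,x_M\in X}q_{x_1}\cdots q_{x_M}\,r(\{x_1,\dots,x_M\}).$$
On the probability simplex $\Delta_X$, this is the expected value of $r$ on $M$ independent draws from $q$. Weak pseudo-concavity is not preserved by arbitrary averages of matrices, but it does survive the averages that form the Hessian of $\Phi$.

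**Lemma 6.1.** *If $r$ is weakly pseudo-concave, then $\Phi^{1/M}$ is concave on $\Delta_X$.*

For a hull function based at $S$, drawing a point of $S$ changes nothing. The tangent plane of $\Phi^{1/M}$ at such a point gives our substitute for submodularity.

**Lemma 6.2.** *Let $S\subseteq X$ satisfy $v(S)>0$ and $v(S\cup\{x\})\le\rho\,v(S)$ for all $x\in X$. If $Z$ is the set formed by $M$ independent draws from a distribution on $X$, then $\mathbb E\,v(S\cup Z)\le\rho^Mv(S)$.*

We take that distribution to be uniform on a comparator $T$. The next lemma bounds how much of its volume the draws recover.

**Lemma 6.3.** *If $Z$ is formed by $M>d$ independent uniform draws from $T$, then*
$$\mathbb E\,v(Z)\ge\big(1-e^{-(M-d)/|T|}\big)^{d+1}v(T).$$

It remains to bound $\rho$ when no exchange helps.

**Lemma 6.4.** *Let $|S|=k$, and suppose that $v(S')\le e^{5\delta}v(S)$ for every single exchange $S'$ of $S$. Then for all $x\in X$,*
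$$v(S\cup\{x\})\le e^{5\delta}\Big(1-\frac{d+1}{k+1}\Big)^{-1}v(S).$$

These four lemmas are proved in Appendix A. Suppose that $S$ is as in Lemma 6.4 and $v(S)>0$. Chaining the last three lemmas and using $5\delta k=1/k$, we get for every nonempty $T\subseteq X$ and every $d<M\le k$ that
$$v(S)\ \ge\ e^{-1/k}\Big(1-\frac{d+1}{k+1}\Big)^{M}\big(1-e^{-(M-d)/|T|}\big)^{d+1}\,v(T).\tag{1}$$
Theorem 4.1 follows by applying (1) to an optimal solution and to its thinned version.

## 7 FUTURE WORK

We have shown that the achievable loss per dimension tends to zero as $k/d$ grows. What is its true rate? Can the exponent $1/20$ in Theorem 5.1 be replaced by any number below $1$? Our algorithm uses randomness only to estimate volumes. Can a deterministic algorithm match its guarantee? Finally, is a factor of $C^d$ achievable when the cardinality constraint is replaced by a matroid constraint?

## A ANALYSIS PROOFS (PROOF OF THEOREM 4.1)

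### A.1 Lemma 6.1

The case $M=1$ is trivial, so let $M\ge2$. We use the reverse Cauchy–Schwarz inequality: if a symmetric matrix $H$ has at most one positive eigenvalue and $q^\top Hq>0$, then
$$(a^\top Ha)(q^\top Hq)\le(a^\top Hq)^2\qquad\text{for all }a.\tag{2}$$
Indeed, otherwise $H$ would be positive definite on the plane spanned by $a$ and $q$.

Fix $q\in\Delta_X$ with positive entries. Let $Z_m$ be the set formed by $m$ independent draws from $q$, and put
$$H^{A,m}_{x,y}:=\mathbb E\,r(A\cup\{x,y\}\cup Z_m).$$
We show by induction on $m$ that every $H^{A,m}$ has at most one positive eigenvalue. For $m=0$ this is the hypothesis.

For $m\ge1$, write $H:=H^{A,m}$ and $H_z:=H^{A\cup\{z\},m-1}$. Then $H=\sum_zq_zH_z$, and $H_zq$ is column $z$ of $H$. Applying (2) to each $H_z$ gives
$$a^\top Ha\le\sum_zq_z\frac{(Ha)_z^2}{(Hq)_z}.$$
Let $D$ be the diagonal matrix with entries $q_z/(Hq)_z$, and let $N:=D^{1/2}HD^{1/2}$. The last inequality says that $H\preceq HDH$, that is, $N\preceq N^2$. So $N$ has no eigenvalue in $(0,1)$.

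The matrix $N$ has positive entries and fixes the positive vector $D^{-1/2}q$. By the Perron–Frobenius theorem, $1$ is its largest eigenvalue and is simple. Hence $N$, and therefore $H$, has exactly one positive eigenvalue.

Finally, take $H:=H^{\emptyset,M-2}$. At $q$ we have $\Phi=q^\top Hq$, $\nabla\Phi=MHq$ and $\nabla^2\Phi=M(M-1)H$. The second derivative of $\Phi^{1/M}$ in direction $a$ is
$$(M-1)\,\Phi^{1/M-2}\big[(a^\top Ha)(q^\top Hq)-(a^\top Hq)^2\big],$$
which is nonpositive by (2). Continuity extends concavity to the boundary of $\Delta_X$. ∎

### A.2 Lemma 6.2

Let $r$ be the hull function based at $S$, and let $p$ be the point mass at some element of $S$. Then $\Phi(p)=v(S)$ and $\partial_x\Phi(p)=M\,v(S\cup\{x\})$. By Theorem 2.3 and Lemma 6.1, $\Phi^{1/M}$ lies below its tangent plane at $p$. So for every $q\in\Delta_X$,
$$\Phi(q)^{1/M}\le v(S)^{1/M-1}\sum_xq_x\,v(S\cup\{x\})\le\rho\,v(S)^{1/M}.\qquad∎$$

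### A.3 Lemma 6.3

Assume $v(T)>0$, and triangulate $\mathrm{conv}\,T$ with vertices in $T$. It suffices to show that any $d+1$ given points $x_0,\dots,x_d\in T$ are all drawn with probability at least $(1-e^{-(M-d)/|T|})^{d+1}$.

Condition on $x_0,\dots,x_{j-1}$ being drawn, and on the positions of their first occurrences. The other $M-j$ draws remain independent, and each is uniform on a subset of $T$ containing $x_j$. So $x_j$ is missed with conditional probability at most $(1-1/|T|)^{M-j}\le e^{-(M-d)/|T|}$. Multiplying the complementary probabilities over $j=0,\dots,d$ proves the claim. ∎

### A.4 Lemma 6.4

We may assume $x\notin S$. Let $S^+:=S\cup\{x\}$. By Carathéodory's theorem, each point of $\mathrm{conv}\,S^+$ lies outside $\mathrm{conv}(S^+\setminus\{y\})$ for at most $d+1$ choices of $y\in S^+$. Averaging over the $k+1$ choices gives a $y$ with
$$v(S^+\setminus\{y\})\ge\Big(1-\frac{d+1}{k+1}\Big)v(S^+).$$
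The set $S^+\setminus\{y\}$ is either $S$ or a single exchange of $S$. Its volume is therefore at most $e^{5\delta}v(S)$. ∎

### A.5 Theorem 4.1

**Running time.** An optimal hull is a union of at most $\binom k{d+1}$ simplices on input points. The initial set therefore satisfies
$$\mathrm{OPT}/v(S)\le\tbinom k{d+1}e^{d/2+o(d)}.\tag{3}$$
While the estimates are accurate, each exchange multiplies $v(S)$ by at least $e^\delta$. So there are $O(k^2d\ln k)$ exchanges, and (3) remains true throughout. Choose $p$ inverse polynomial, so that all estimates in this many rounds are accurate with probability at least $0.99$. On this event the output satisfies the hypothesis of Lemma 6.4, and (1) holds.

**The bound $O(11^d)$.** If $k\le2d$, then (3) is at most $4^de^{d/2+o(d)}=O(11^d)$. Now let $k\ge2d+1$. Since $1-t\ge4^{-t}$ on $[0,1/2]$,
$$\Big(1-\frac{d+1}{k+1}\Big)^M\ge4^{-(d+1)M/k}.\tag{4}$$
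Apply (1) with $T$ optimal and $M=k$. Then $(M-d)/|T|\ge1/2$, and so
$$\mathrm{OPT}/v(S)\le e^{1/k}\Big(\frac4{1-e^{-1/2}}\Big)^{d+1}=O(11^d).$$
This also proves the first bound of the theorem whenever $L=\ln(k/d)$ is below an absolute constant.

**Large $L$.** Apply Theorem 5.1 to an optimal set of exactly $k$ points. This gives $T$ with $|T|\le k/L$ and $v(T)\ge\exp(-CdL^{-1/20})\,\mathrm{OPT}$. Take $M:=\lceil k/\sqrt L\rceil$. Then $d<M\le k$ and
$$\frac{M-d}{|T|}\ge\sqrt L-Le^{-L}\ge\sqrt L-1.$$
By (1) and (4),
$$v(S)\ge\exp\Big(-\frac1k-\frac{Cd}{\sqrt L}-Cde^{-\sqrt L}-CdL^{-1/20}\Big)\mathrm{OPT}.$$
Since $1/k\le e^{-L}$, every term in the exponent is $O(dL^{-1/20})$. ∎

## B THINNING PROOFS

### B.1 Lemma 5.2

Let $B$ be the Euclidean unit ball, and let $N(K,K')$ be the least number of translates of $K'$ that cover $K$. We use three published theorems.

* **Regular position** (Pisier, 1989, Chapter 7). Every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image $R$ with
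$$N(R,tB)\le e^{Cd/t}\quad\text{and}\quad N(B,tR)\le e^{Cd/t}\qquad\text{for all }t\ge1.\tag{5}$$
* **Contraction** (Caffarelli, 2000). The law $\mathcal N(z,\sigma^2I)$ conditioned on a convex body $W$ is the image of $\mathcal N(0,I)$ under a $\sigma$-Lipschitz map $\Psi:\mathbb R^d\to W$.
* **Hypercontractivity** (Nelson, 1973). Let $g,g'$ be independent standard Gaussian vectors, let $\rho\in[0,1]$, and put $\bar h(g):=\mathbb E_{g'}h(\rho g+\sqrt{1-\rho^2}\,g')$. Then $\|\bar h\|_2\le\|h\|_{1+\rho^2}$.

The lemma is invariant under invertible linear maps, so we assume (5) for $R=P-P$. Set
$$b:=\frac1{\varepsilon d},\qquad\tau:=\varepsilon^8,\qquad\rho:=1-\tau,\qquad\eta:=\frac1{4L},\qquad\zeta:=e^{-\tau L/2}.$$
Since $\tau L=L^{1/9}$, the number $\zeta$ is eventually smaller than any fixed power of $1/L$.

**Step 1: bounded weights.** Define the convex set
$$P^\flat:=\Big\{\sum_x\lambda_xx:\ \lambda\in\Delta_X,\ \max_x\lambda_x\le b\Big\}.$$
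We claim that $\mathrm{vol}(P^\flat)\ge e^{-C\varepsilon d}\,\mathrm{vol}(P)$. If $b\ge1$ then $P^\flat=P$, so assume $d>1/\varepsilon$.

Triangulate $P$ with vertices in $X$. A uniform point of a simplex has barycentric coordinates $\xi_i/\sum_j\xi_j$, where $\xi_0,\dots,\xi_d$ are independent standard exponentials. With probability at least $e^{-\varepsilon(d+1)}$, all the $\xi_i$ are at most $1/(4\varepsilon)$. Conditioned on this, they are independent with mean at least $1/2$ and variance at most $2$. By Chebyshev's inequality their sum is then at least $(d+1)/4$ with probability at least $1-32/(d+1)\ge1-32\varepsilon$. When both events occur, every coordinate is at most $b$. This proves the claim.

**Step 2: a Gaussian parametrization.** By (5) with $t=1/\varepsilon$, there is a point $z$ such that the convex body $W:=P^\flat\cap(z+B/\varepsilon)$ has volume at least $e^{-C\varepsilon d}\,\mathrm{vol}(P)$. Let $\mu$ be $\mathcal N(z,\sigma^2I)$ conditioned on $W$, where $\sigma^2:=1/(\varepsilon^3d)$. The density of $\mu$ varies on $W$ by a factor of at most $e^{\varepsilon d/2}$. Hence
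$$\mathrm{vol}(G)\ge\mu(G)\,e^{-C\varepsilon d}\,\mathrm{vol}(P)\qquad\text{for every Borel set }G.\tag{6}$$
Let $\Psi$ be the $\sigma$-Lipschitz map for $\mu$ given by the contraction theorem.

**Step 3: spreading the weights.** For $y\in W$, let $\lambda(y)$ be the weight vector of least Euclidean norm that witnesses $y\in P^\flat$. Put $f_x:=\lambda_x\circ\Psi$. The smoothed weights $\bar f_x(g)$ are nonnegative and sum to one. By Jensen's inequality and the Lipschitz bound,
$$\mathbb E\Big\|\Psi(g)-\sum_x\bar f_x(g)\,x\Big\|^2\le\sigma^2\,\mathbb E\big\|g-\rho g-\sqrt{1-\rho^2}\,g'\big\|^2=2\tau\sigma^2d=2\varepsilon^5.\tag{7}$$

Call $x$ *heavy* if $\mathbb Ef_x\ge1/\sqrt{kd}$, and *light* otherwise. There are at most $\sqrt{kd}=ke^{-L/2}$ heavy points.

For a light point $x$, the function $h:=f_x/b$ takes values in $[0,1]$ and has $\mathbb Eh\le e^{-L/2}$. Since $2/(1+\rho^2)\ge1+\tau$, hypercontractivity gives
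$$\mathbb E\bar h^2\le(\mathbb Eh)^{2/(1+\rho^2)}\le\zeta\,\mathbb Eh.$$
Writing $w_x:=\mathbb E\bar f_x^{\,2}$, we conclude that
$$w:=\sum_{x\text{ light}}w_x\le b\zeta.\tag{8}$$

**Step 4: discarding a few directions.** Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\sum_{x\text{ light}}w_xxx^\top$. Fix $j$, and let $\Pi$ be the orthogonal projection onto the span of the top $j$ eigenvectors.

By (5) with $t=d/j$, and because the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$,
$$\mathrm{vol}_j(\Pi R)\le(Cd/j)^j\,j^{-j/2}.$$
Any $j$ of the vectors $\Pi x$ form, together with $0$, a simplex inside $\Pi R$. Their determinant is therefore at most $j!\,\mathrm{vol}_j(\Pi R)$ in absolute value. The Cauchy–Binet formula now gives
$$s_j^{\,j}\le s_1\cdots s_j\le\frac{w^j}{j!}\big(j!\,\mathrm{vol}_j(\Pi R)\big)^2\le\Big(\frac{Cwd^2}{j^2}\Big)^j.$$

Let $F$ be the span of the top $i:=\lfloor\varepsilon d\rfloor$ eigenvectors, and from now on let $\pi$ denote the orthogonal projection onto $F^\perp$. Using (8),
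$$\sum_{x\text{ light}}w_x\|\pi x\|^2=\sum_{j>i}s_j\le\frac{Cwd^2}{i+1}\le\frac{C\zeta}{\varepsilon^2}.\tag{9}$$

**Step 5: subsampling.** Keep each light point with probability $\eta$, independently of the others and of $g$. Let $T_0$ consist of $0$, the heavy points and the kept points. Put $\chi_x:=1$ for heavy points, $\chi_x:=1/\eta$ for kept points, and $\chi_x:=0$ otherwise. Define
$$y':=\sum_x\chi_x\bar f_x(g)\,x,\qquad\Lambda:=\sum_x\chi_x\bar f_x(g).$$
The $\chi_x$ are independent with mean $1$. They are constant for heavy points and have variance at most $1/\eta$ for light points. So (7), (8) and (9) give
$$\mathbb E\|\pi(\Psi(g)-y')\|^2\le4\varepsilon^5+\frac{C\zeta}{\eta\varepsilon^2}\le5\varepsilon^5,\qquad\mathbb E(\Lambda-1)^2\le\frac{b\zeta}\eta\le\varepsilon^3.$$
Hence, except with probability $6\varepsilon$,
$$\|\pi(\Psi(g)-y')\|\le\varepsilon^2\quad\text{and}\quad\Lambda\le1+\varepsilon.\tag{10}$$
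By two applications of Markov's inequality, we can fix a subsample that keeps at most $2\eta k$ light points and for which (10) holds with probability at least $1-18\varepsilon$ over $g$. The set $T_0$ then has the stated size.

Since $0\in T_0$, condition (10) implies $y'\in(1+\varepsilon)\,\mathrm{conv}\,T_0\subseteq\mathrm{conv}\,T_0+\varepsilon R$. Put
$$K_0:=\mathrm{conv}\,T_0+\varepsilon R+\varepsilon^2B,\qquad G:=\{y\in P:\pi y\in\pi K_0\}.$$
Then $\mu(G)\ge1-18\varepsilon$, and (6) gives $\mathrm{vol}(G)\ge e^{-C\varepsilon d}\,\mathrm{vol}(P)$.

**Step 6: restoring the discarded directions.** Let $R_F:=R\cap F$. Every section of $P$ parallel to $F$ has a translate inside $R_F$. With the convention $\mathrm{vol}_0=1$, Fubini's theorem gives
$$\mathrm{vol}(G)\le\mathrm{vol}_{d-i}(\pi K_0)\,\mathrm{vol}_i(R_F)\le\mathrm{vol}(K_0+R_F)\le\varepsilon^{-i}\,\mathrm{vol}(K_0+\varepsilon R_F).$$
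The last step holds because $\mathrm{vol}(K_0+sR_F)$ is a polynomial in $s$ of degree at most $i$ with nonnegative coefficients.

By (5), the ball $\varepsilon^2B$ is covered by $e^{C\varepsilon d}$ translates of $\varepsilon R$. Therefore
$$\mathrm{vol}(K_0+\varepsilon R_F)\le e^{C\varepsilon d}\,\mathrm{vol}(\mathrm{conv}\,T_0+3\varepsilon R).$$
Since $i\le\varepsilon d$, the lemma follows. ∎

### B.2 Lemma 5.3

Let $m:=2d-1$. Choose $x_1,\dots,x_m\in X$, with repetition allowed, to maximize $\det(AA^\top)$, where $A$ has columns $x_1,\dots,x_m$. Let $T_1:=\{0,x_1,\dots,x_m\}$.

We first show that every $x\in X$ equals $Az_x$ for some $z_x$ with $\|z_x\|\le1$. Put $\Sigma:=AA^\top+xx^\top$. The $2d$ numbers $u^\top\Sigma^{-1}u$, for $u=x_1,\dots,x_m,x$, sum to $d$. Deleting $u$ multiplies $\det\Sigma$ by $1-u^\top\Sigma^{-1}u$. By maximality the number belonging to $x$ is the smallest, so it is at most $1/2$. It equals $\ell/(1+\ell)$, where $\ell:=x^\top(AA^\top)^{-1}x$. Thus $z_x:=A^\top(AA^\top)^{-1}x$ has $\|z_x\|^2=\ell\le1$.

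Next we apply Maurey's argument with $s:=\lfloor d/L^2\rfloor$. Given $y=\sum_x\lambda_xx\in P$, the average of $s$ independent vectors $z_x$ drawn according to $\lambda$ has variance at most $1/s$. So there is an average $\bar y$ of $s$ points of $X$ with
$$y-\bar y=Az,\qquad\|z\|^2\le\frac2{s+1}\le\frac{2L^2}d.$$
If $s=0$, the same holds with $\bar y:=0$. In both cases $\|z\|_1\le\sqrt m\,\|z\|\le2L$.

For $s\ge1$, the number of possible averages is at most $(2ek/s)^s\le(2eL^2e^L)^{d/L^2}\le e^{2d/L}$. Taking differences and scaling, we see that $L^{-4}R$ is covered by at most $e^{4d/L}$ translates of $A\{z:\|z\|_1\le4L^{-3}\}$.

Round such a $z$ to the nearest point $(\varepsilon/m)u$ with $u\in\mathbb Z^m$. Rounding at most doubles absolute values, so $\|u\|_1\le8m/(\varepsilon L^3)\le m/L^2$. The number of these $u$ is at most
$$\sum_{u\in\mathbb Z^m}L^{m/L^2-\|u\|_1}=L^{m/L^2}\Big(\frac{L+1}{L-1}\Big)^m\le e^{8d/L}.$$
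Each rounding cell is a translate of $[0,\varepsilon/m]^m$, and $A[0,\varepsilon/m]^m\subseteq\varepsilon\,\mathrm{conv}\,T_1$. Multiplying the two counts proves the lemma. ∎

### B.3 Lemma 5.4

Let $\beta:=1/(1+\sqrt s)$. The map $(x',y')\mapsto(x'-\sqrt s\,y',\,y')$ preserves volume in $\mathbb R^{2d}$. For $x,y,u\in P$, the points
$$x':=\beta x+(1-\beta)u,\qquad y':=(1-\beta)y+\beta u$$
lie in $P$ and satisfy $x'-\sqrt s\,y'=\beta(x-sy)$. So above every point of $\beta(P-sP)$, the image of $P\times P$ contains a translate of $\beta P$. Hence $\mathrm{vol}(P)^2\ge\beta^{2d}\,\mathrm{vol}(P-sP)\,\mathrm{vol}(P)$. ∎

## C PROOF OF THEOREM 4.2

We reduce from bounded 3-dimensional matching (Kann, 1991; Petrank, 1994). For some $\alpha>0$ the following problem is NP-hard. We are given a family of triples on $[N]$, with each element in at most three triples, and an integer $m\ge\alpha N$. We must distinguish the case where there are $m$ disjoint triples from the case where there are at most $(1-\alpha)m$. We may assume that $N$ is large, that $m\le N/3$, and that the family has at least $m$ triples.

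**The instance.** Let $d:=3N$, and split $\mathbb R^d$ into one copy of $\mathbb R^N$ and $N$ planes. Fix a small rational $\beta\in(0,1/4]$ depending only on $q$. The points are:

* the origin;
* in $\mathbb R^N$, the basis vectors $e_1,\dots,e_N$ and the vector $\mathbf 1_I/(3-\beta)$ for each triple $I$;
* in each plane, the points $(j,j^2)$ for $j=1,\dots,3q$.

Set $k:=1+N+m+3qN$, so that $qd\le k\le(q+1)d$.

**Volumes.** If $0\in S$, then $d!\,v(S)=\int e^{-f_S(y)}dy$. Here $f_S(y)$ is the least total weight of a nonnegative combination of $S$ equal to $y$, and it is $\infty$ if there is none. The integral factors over the $N+1$ blocks. Let $\omega$ be the factor of a plane whose points are all selected.

Let $\mathcal F$ be the family of selected triples. For $y\in\mathbb R^N_+$, define
$$\nu(y):=\max\Big\{\sum_{I\in\mathcal F}w_I:\ w\ge0,\ \sum_{I\ni i}w_I\le y_i\text{ for all }i\Big\}.$$
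On the first block we have $f_S(y)\ge\sum_iy_i-\beta\nu(y)$, with equality if all the $e_i$ are selected. Below, $Y$ is a vector of $N$ independent standard exponentials.

**Completeness.** Given $m$ disjoint triples, select them together with all the points that do not come from triples. Each selected triple contributes $\mathbb E\min_{i\in I}Y_i=1/3$ to $\mathbb E\nu(Y)$. By Jensen's inequality,
$$\ln(d!\,\mathrm{OPT})\ge N\ln\omega+\beta m/3.\tag{11}$$

**Soundness.** Let $S$ be feasible, and add the origin to it if it is missing. Suppose that $S$ omits $a$ basis vectors and $a'$ planar points. Then $|\mathcal F|\le m+1+a+a'$. Repeatedly remove pairs of intersecting triples from $\mathcal F$ until a matching $\mathcal F'$ remains. We bound $v(S)$ under the assumption $|\mathcal F'|\le(1-\alpha)m$.

Two triples that share an element $i$ contribute at most $2/3-1/25$ to $\mathbb E\nu(Y)$. Indeed, when $Y_i$ is the least of their at most five coordinates, they contribute at most $Y_i$ instead of $2Y_i$. Hence
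$$\mathbb E\nu(Y)\le\frac{|\mathcal F|}3-\frac{|\mathcal F|-|\mathcal F'|}{50}\le\frac m3-\frac{\alpha m}{50}+\frac{1+a+a'}3.$$
The function $\nu$ is $1$-Lipschitz in each coordinate. So the $i$-th increment of its Doob martingale is at most $Y_i+1$ in absolute value. Since $2\beta\le1/2$, a second-order expansion of each conditional exponential moment gives
$$\ln\mathbb Ee^{2\beta\nu(Y)}\le2\beta\,\mathbb E\nu(Y)+C\beta^2N.$$

If $e_i$ is omitted, then $f_S(y)<\infty$ forces $y_i\le\sum_jy_j$, where $j$ ranges over the at most six other elements that share a triple with $i$. For $Y$ this event has probability at most $63/64$. A greedy choice finds at least $a/43$ of these events that depend on disjoint sets of coordinates. By the Cauchy–Schwarz inequality, the factor of the first block is at most
$$(63/64)^{a/86}\exp\big(\beta\,\mathbb E\nu(Y)+C\beta^2N\big).$$

In each plane, the origin and the $3q$ points are in strictly convex position. An incomplete plane therefore loses a constant factor depending only on $q$, and at least $a'/(3q)$ planes are incomplete. Altogether, for some $c>0$ depending only on $q$,
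$$\ln(d!\,v(S))\le N\ln\omega+\frac{\beta m}3-\frac{\beta\alpha^2N}{50}+C\beta^2N+\frac\beta3+\Big(\frac\beta3-c\Big)(a+a').$$

Choose $\beta\le\min\{3c,\ \alpha^2/(200C)\}$. For large $N$, the right-hand side is below that of (11) by more than $\beta\alpha^2N/100=c_qd$, where $c_q:=\beta\alpha^2/300$. So if $m$ disjoint triples exist, any feasible $S$ with $v(S)\ge e^{-c_qd}\,\mathrm{OPT}$ yields in polynomial time a matching $\mathcal F'$ of more than $(1-\alpha)m$ triples. This decides the gap problem. ∎
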